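# A variance threshold for estimating conditional value-at-risk of a sum of independent losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free estimation of conditional value-at-risk at level $\alpha$ takes on the order of $1/\alpha$ samples. We determine how far this can be reduced when the loss is a sum of independent terms of range at most one, its variance is at least $s\log(1/\alpha)$, and only the sum is observed. Fix the confidence, ask for accuracy within a fixed fraction of a standard deviation, and let $\alpha\to0$. The minimax sample size is $\alpha^{-1+o(1)}$ for $s<1$ and $\alpha^{-o(1)}$ for $s\ge1$. For $s>1$ it equals $\exp\{(\kappa_s+o(1))(\log\log(1/\alpha))^2\}$, with an explicit constant $\kappa_s$.

*Keywords:* Conditional value-at-risk; Large deviations; Minimax lower bound; Cumulants; Estimation

## 1. Introduction

Conditional value-at-risk (CVaR) at level $\alpha$ averages the worst $\alpha$-fraction of outcomes, so one expects to need about $1/\alpha$ observations to estimate it. Brown [7] proved a bound of this form for optimistic errors of the empirical estimator, for bounded losses with a continuous distribution. He asked whether pessimistic errors behave in the same way, whether the bounds are tight, and what happens on restricted classes of distributions.

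Wang and Gao [17] answered the first question, and further refinements appear in [12,15]. Two-point distributions show that the factor $1/\alpha$ is necessary for unrestricted bounded losses (see, e.g., [18]). Bartl and Eckstein [4] constructed an estimator with optimal deviation bounds even for heavy tails. Their guarantee also begins at sample sizes of order $1/\alpha$, and they point to structural information as the way to go further.

We study Brown's last question for the class to which Hoeffding's inequality applies: sums of independent bounded variables. The loss is the total over a portfolio of independent positions, each of range at most one. The number of positions and their distributions are unknown, and only totals are observed.

Let $\sigma^2$ be the variance of the loss and put $L=\log(1/\alpha)$. Suppose that $\sigma^2\ge sL$ for a fixed $s>0$, and that we want an error of at most $\varepsilon\sigma$ with fixed confidence. For fixed $\varepsilon$ and $\alpha\to0$, we prove the following.

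1. If $s<1$, the minimax sample size is $\alpha^{-1+o(1)}$. With $\alpha^{-\gamma}$ samples, for any fixed $0<\gamma<1$, the minimax error is of exact order $\sqrt L/\log L$ standard deviations.
2. If $s=1$, then $\exp(L^{1/4+o(1)})=\alpha^{-o(1)}$ samples suffice.
3. If $s>1$, the minimax sample size is
$$\exp\left\{(1+o(1))\frac{(\log L)^2}{2\log\coth(\lambda_s/4)}\right\},$$
where $\lambda_s>0$ solves $(1+\lambda)e^{-\lambda}=1-1/s$. An explicit estimator attains this size. The empirical estimator still needs $\alpha^{-1+o(1)}$ samples, for every distribution in the class.

The power of $1/\alpha$ therefore jumps from one to zero exactly at variance $\log(1/\alpha)$. The theorems also allow $\varepsilon$ to vary with $\alpha$. To our knowledge, neither the threshold nor the sample size above it was previously known.

The closest work on this class concerns learning sums of Bernoulli variables in total variation [8,11]. There the sample size is roughly the inverse square of the accuracy, which gives no saving for events of probability $\alpha$. The direct empirical cumulant generating function also fails beyond the range of the sample [13].

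Our proofs draw on several known ideas. We approximate CVaR by the entropic value-at-risk [2], with a correction in the style of Bahadur and Ranga Rao [3]. We then continue the empirical cumulant generating function through a zero-free region, as in Barvinok's interpolation method [5]. The balance between truncation and noise is familiar from the extrapolation of analytic functions [10]. The lower bounds use moment matching for Bernoulli sums, as in [9], and Chebyshev polynomials, as in [19].

## 2. Background

**Definition 2.1.** For a bounded loss $X$ and $\alpha\in(0,1)$,
$$\mathrm{CVaR}_\alpha(X)=\inf_v\left\{v+\alpha^{-1}\mathbb E(X-v)^+\right\}.\tag{1}$$
The *simple estimator* $\widehat{\mathrm{CVaR}}_\alpha$ applies (1) to the empirical distribution of independent copies $X_1,\dots,X_N$.

Two consequences of (1) will be used repeatedly:
$$\mathbb P(X\ge x)\ge\alpha\ \Rightarrow\ \mathrm{CVaR}_\alpha(X)\ge x,\qquad X\le x\ \Rightarrow\ \mathrm{CVaR}_\alpha(X)\le x.\tag{2}$$

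**Definition 2.2.** Let $\mathcal S$ be the class of finite sums of independent random variables, each taking values in an interval of length at most one. Let $\mathcal S_{s,\alpha}$ consist of those $X\in\mathcal S$ with $\sigma^2(X)\ge sL$.

**Definition 2.3.** The *minimax sample size* $N^*=N^*(\alpha,s,\varepsilon,\delta)$ is the least $N$ for which some estimator $T(X_1,\dots,X_N)$ satisfies
$$\mathbb P\big(|T-\mathrm{CVaR}_\alpha(X)|>\varepsilon\sigma(X)\big)\le\delta\quad\text{for all }X\in\mathcal S_{s,\alpha}.$$

Throughout, $s>0$ and $\delta\in(0,1/2)$ are fixed, and limits are taken as $\alpha\to0$. Positive constants $c,C$, and the meaning of "small $\alpha$", may depend on fixed parameters but never on $X$.

**Assumption 2.1.** The tolerance $\varepsilon=\varepsilon(\alpha)$ satisfies $\varepsilon\sqrt L\to\infty$ and $\varepsilon=L^{\beta+o(1)}$ for some $\beta\in[-1/2,1/2)$.

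A fixed $\varepsilon$ corresponds to $\beta=0$. When $\sigma^2$ has order $L$, the assumption allows the absolute error $\varepsilon\sigma$ to grow arbitrarily slowly.

For $X\in\mathcal S$ with $\sigma>0$, let $\Lambda(z)=\log\mathbb E e^{z(X-\mathbb EX)}$.

**Proposition 2.1.** *The function $\Lambda$ is holomorphic on the strip $|\operatorname{Im}z|<\pi$. For real $x,x'$ and $|y|<\pi$,*
$$\Lambda''(x)\le e^{|x-x'|}\Lambda''(x'),\qquad|\Lambda''(x+iy)|\le\frac{\sigma^2e^{|x|}}{\cos^2(y/2)}.\tag{3}$$

*Proof.* By additivity it suffices to treat one summand $\xi$, which we translate into $[-1/2,1/2]$. For $z=x+iy$, the function $M(z)=\mathbb Ee^{z\xi}$ satisfies $\operatorname{Re}M(z)\ge M(x)\cos(y/2)>0$. Hence $\log M$ is holomorphic on the strip.

On the real line, $(\log M)''$ and $(\log M)'''$ are the second and third central moments of an exponentially tilted law of range at most one. Thus $|(\log M)'''|\le(\log M)''$, which gives the first inequality.

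With $\xi'$ an independent copy of $\xi$,
$$(\log M)''(z)=\frac{\mathbb E[(\xi-\xi')^2e^{z(\xi+\xi')}]}{2M(z)^2}.$$
Its modulus is at most $(\log M)''(x)/\cos^2(y/2)$, which gives the second inequality. □

For $\lambda>0$ define
$$m(\lambda)=\mathbb EX+\Lambda'(\lambda),\qquad I(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^\lambda t\Lambda''(t)\,dt.$$
By (3),
$$\sigma^2h(\lambda)\le I(\lambda)\le\tfrac12\sigma^2\lambda^2e^\lambda,\qquad h(\lambda)=\int_0^\lambda te^{-t}dt=1-(1+\lambda)e^{-\lambda}.\tag{4}$$
The function $h$ increases from 0 to 1, so the equation $s\,h(\lambda_s)=1$ has a solution exactly when $s>1$. This is the source of the threshold.

If $\sigma\ge1$, then (3) also gives $\Lambda(\pm1/\sigma)\le\sigma^2(e^{1/\sigma}-1-1/\sigma)\le1$. That is,
$$\mathbb E e^{\pm(X-\mathbb EX)/\sigma}\le e.\tag{5}$$

Both lower bounds use Le Cam's two-point method. Write $\mathrm{TV}=\frac12\int|p-q|$ and $\mathrm{Hel}=(\int(\sqrt p-\sqrt q)^2)^{1/2}$.

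**Proposition 2.2.** *If $X,X'\in\mathcal S_{s,\alpha}$ and $|\mathrm{CVaR}_\alpha(X)-\mathrm{CVaR}_\alpha(X')|>\varepsilon(\sigma(X)+\sigma(X'))$, then*
$$N^*\ge\max\left\{\frac{1-2\delta}{\mathrm{TV}(X,X')},\ \frac{(1-2\delta)^2}{\mathrm{Hel}^2(X,X')}\right\}.$$

*Proof.* The two intervals of acceptable estimates are disjoint. A successful estimator therefore forces the laws of the two $N$-samples to be at total variation distance at least $1-2\delta$. That distance is at most $N\,\mathrm{TV}(X,X')$ and at most $\sqrt N\,\mathrm{Hel}(X,X')$; see [16, Section 2.4]. □

## 3. Upper bounds via Berry–Esseen and Cauchy

We first express CVaR in terms of $\Lambda$ and then estimate $\Lambda$. The first step uses the following classical result; see [14] for a constant smaller than one.

**Theorem 3.1** (Berry–Esseen). *If $\zeta_1,\dots,\zeta_d$ are independent and centered, with total variance $\tau^2>0$, then the distribution function of $\tau^{-1}\sum\zeta_i$ differs from the standard normal one by at most $\tau^{-3}\sum\mathbb E|\zeta_i|^3$.*

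Put $\ell=L-\frac12\log L$, so that $e^{-\ell}=\alpha\sqrt L$, and define
$$G(\lambda)=\mathbb EX+\frac{\Lambda(\lambda)+\ell}{\lambda}=m(\lambda)+\frac{\ell-I(\lambda)}{\lambda},\qquad R_u=\inf_{0<\lambda\le u}G(\lambda).$$
Let $\lambda^*$ solve $I(\lambda^*)=\ell$, with $\lambda^*=\infty$ if there is no solution. Since $G'=(I-\ell)/\lambda^2$, the infimum $R_u$ is attained at $\min(u,\lambda^*)$.

**Proposition 3.1.** *Let $X\in\mathcal S$, $\lambda>0$ and $\tau^2=\Lambda''(\lambda)$. Suppose that $L\ge400$ and $\tau\ge40$. Then*
$$\mathrm{CVaR}_\alpha(X)\le G(\lambda)+\frac{\log L}{2\lambda},\tag{6}$$
$$\mathrm{CVaR}_\alpha(X)\ge m(\lambda)-20-\frac{10\tau}{\sqrt L}\quad\text{if }I(\lambda)\le\ell,\tag{7}$$
$$\mathrm{CVaR}_\alpha(X)\le m(\lambda)+\frac{\sqrt L}{\tau}\left(\frac1{\lambda^2}+\frac1\lambda\right)\quad\text{if }I(\lambda)=\ell.\tag{8}$$

*Proof.* For (6), use $x^+\le e^{\lambda x-1}/\lambda$ in (1), with $v=\mathbb EX+(\Lambda(\lambda)+L-1)/\lambda$.

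Write $m=m(\lambda)$ and let $\mathbb P_\lambda$ be the tilted measure, so that
$$d\mathbb P=e^{-I(\lambda)-\lambda(X-m)}\,d\mathbb P_\lambda.$$
Under $\mathbb P_\lambda$ the summands remain independent with range at most one. By Theorem 3.1, the distribution function of $X-m$ is within $1/\tau$ of that of $\mathcal N(0,\tau^2)$.

For (7), let $D=20+10\tau/\sqrt L$, which is at most $\tau$. The standard normal density exceeds $1/5$ on $[-1,0]$, so
$$\mathbb P(X>m-D)\ge e^{-\ell}\,\mathbb P_\lambda(m-D<X\le m)\ge\alpha\sqrt L\,\frac{D/5-2}{\tau}\ge\alpha.$$
Now apply (2).

For (8), the function $f(x)=x^+e^{-\lambda x}$ has integral $\lambda^{-2}$ and total variation $2/(e\lambda)$. Comparison with the normal law, by integration by parts, gives $\mathbb E_\lambda f(X-m)\le(\lambda^{-2}+\lambda^{-1})/\tau$. Since $\mathbb E(X-m)^+=\alpha\sqrt L\,\mathbb E_\lambda f(X-m)$, it remains to take $v=m$ in (1). □

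From now on, let $H=\sqrt L(\log L)^2$.

**Proposition 3.2.** *Let $\alpha$ be small and $X\in\mathcal S_{s,\alpha}$.*

*(a) If $s>1$, then $c\sqrt L/\sigma\le\lambda^*\le\lambda_s\sqrt{sL}/\sigma\le\lambda_s$, and*
$$|G(\lambda^*)-\mathrm{CVaR}_\alpha(X)|\le C\sigma/\sqrt L.$$

*(b) Let $s>0$, fix $\nu\in(0,1)$ and put $b=\nu\log L$. If $\min(b,H/(2\sigma))\le u\le b$, then*
$$|R_u-\mathrm{CVaR}_\alpha(X)|\le\frac{C\sigma\log L}{\sqrt L}+\frac{(L-\sigma^2h(b))^+}{b}.$$

*Proof.* (a) The ratio $h(\lambda)/\lambda^2=\int_0^1te^{-\lambda t}dt$ is decreasing. At $\lambda=\lambda_s\sqrt{sL}/\sigma\le\lambda_s$, inequality (4) therefore gives $I(\lambda)\ge sL\,h(\lambda_s)=L$. This proves the upper bound on $\lambda^*$. The lower bound follows from $\ell\le\frac12\sigma^2(\lambda^*)^2e^{\lambda_s}$.

At $\lambda^*$ we have $G=m$, and $\tau/\sigma$ lies between $e^{-\lambda_s/2}$ and $e^{\lambda_s/2}$. The errors in (7) and (8) are thus at most $C(1+\sigma/\sqrt L)$. Since $\sigma/\sqrt L\ge1$, the claim follows.

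(b) If $\sigma^2\ge2L$, part (a) with $s=2$ shows that $\lambda^*\le u$ and gives the bound.

Otherwise $u=b$. Put $\lambda=\min(b,\lambda^*)$, so that $R_u=G(\lambda)$. By (4), $\lambda\ge1/2$, and by (3), $\tau^2\ge sL^{1-\nu}\to\infty$.

We also have $\tau^2\le2eL$. For $\lambda\le1$ this follows from (3). For $\lambda>1$ it follows from
$$L\ge I(\lambda)\ge\tau^2\int_0^\lambda te^{t-\lambda}dt=\tau^2(\lambda-1+e^{-\lambda})\ge\tau^2/e.$$
Hence (6) and (7) give $m(\lambda)-C\le\mathrm{CVaR}_\alpha(X)\le R_u+\log L$. Finally,
$$R_u-m(\lambda)=(\ell-I(b))^+/b\le(L-\sigma^2h(b))^+/b.\qquad\square$$

A small sample reveals $\Lambda$ only near the origin. To reach the values of $\lambda$ that matter, we use the map $z=4\operatorname{artanh}w$, which takes the unit disc onto the strip of Proposition 2.1.

**Definition 3.1.** Choose $b>0$ and an integer $K\ge2$. Let $\bar X$ and $\hat\sigma^2$ be the mean and variance of the empirical distribution. Near the origin, write
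$$\hat\Lambda(z)=\log\frac1N\sum_{j=1}^Ne^{z(X_j-\bar X)},\qquad\hat\Lambda(4\operatorname{artanh}w)=\sum_{k\ge2}\hat a_kw^k.$$
With $u=\min(b,H/\hat\sigma)$, and $u=b$ if $\hat\sigma=0$, the *extrapolation estimator* is
$$T=\bar X+\inf_{0<\lambda\le u}\frac1\lambda\left(\ell+\sum_{k=2}^K\hat a_k\tanh^k(\lambda/4)\right).$$

This estimator depends on the data only through the first $K$ empirical moments.

**Proposition 3.3.** *Let $X\in\mathcal S$, $\sigma\ge1$, $H\ge1$, $N\ge10^5/\delta^2$ and $\rho=\tanh(b/4)$. With probability at least $1-\delta$, we have $\sigma/2\le\hat\sigma\le2\sigma$ and*
$$|T-R_u|\le11\sigma\left(\frac{HK^2\rho^{K-1}}{(1-\rho)^3}+\frac{(10H)^K}{\delta\sqrt N}\right).\tag{9}$$

*Proof.* By translation we may assume $\mathbb EX=0$. Write $\Lambda(4\operatorname{artanh}w)=\sum_{k\ge2}a_kw^k$ for $|w|<1$.

*Step 1: the coefficients.* Let $|w|=r$ and $z=x+iy=4\operatorname{artanh}w$, and put $x_r=4\operatorname{artanh}r$. From $e^{z/2}=(1+w)/(1-w)$ we obtain
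$$\frac{e^{|x|}}{\cos^2(y/2)}=\frac{\max(|1+w|,|1-w|)^4}{(1-r^2)^2}\le\left(\frac{1+r}{1-r}\right)^2=e^{x_r}.$$
Along the image of a radius, $|dz|\le dx_r$. Integrating (3) twice along this curve gives $|\Lambda(z)|\le\sigma^2e^{x_r}\le4\sigma^2/(1-r)^2$. Cauchy's estimate at $r=k/(k+1)$ yields
$$|a_k|\le11\sigma^2(k+1)^2.\tag{10}$$

*Step 2: sampling error.* Let $\mu_k$ and $\hat\mu_k$ be the true and empirical moments of $X/\sigma$, and put
$$\Delta=\sum_{k\ge1}\frac{|\hat\mu_k-\mu_k|}{4^kk!}.$$
By (5), $\mu_{2k}\le2e(2k)!\le9\cdot4^k(k!)^2$. Hence $\mathbb E\Delta\le3/\sqrt N$. With probability at least $1-\delta$, therefore, $\Delta\le3/(\delta\sqrt N)\le1/100$. We work on this event. It implies $|\hat\mu_1|\le4\Delta$ and $|\hat\mu_2-1|\le32\Delta$, which gives the claim about $\hat\sigma$.

On $|z|\le1/(4\sigma)$, inequality (3) gives $|\Lambda(z)|\le1/20$. On the same disc, the true and empirical moment generating functions differ by at most $\Delta$. Both therefore lie within $1/2$ of 1, where the logarithm is 2-Lipschitz. Since $|z\bar X|\le\Delta$, we get $|\hat\Lambda-\Lambda|\le3\Delta$ there.

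This disc contains the image of $|w|\le1/(20\sigma)$. Cauchy's estimate now gives
$$|\hat a_k-a_k|\le3\Delta(20\sigma)^k.\tag{11}$$

*Step 3: combination.* Let $0<\lambda\le u$ and $w=\tanh(\lambda/4)$. Then $w\le\min(\rho,\lambda/4)$ and $\lambda\le2H/\sigma$. By (10),
$$\frac1\lambda\sum_{k>K}|a_k|w^k\le\frac{11\sigma H}{8}\rho^{K-1}(K+2)^2\sum_{j\ge0}(j+1)^2\rho^j\le\frac{11\sigma HK^2\rho^{K-1}}{(1-\rho)^3}.$$
By (11),
$$|\bar X|+\frac1\lambda\sum_{k=2}^K|\hat a_k-a_k|w^k\le4\Delta\sigma+15\Delta\sigma\sum_{k=2}^K(10H)^{k-1}\le3\Delta\sigma(10H)^K.$$
Both bounds are uniform in $\lambda\le u$, so (9) follows on taking infima. □

**Theorem 3.2.** *(a) If $s>1$ and Assumption 2.1 holds, then*
$$\log N^*\le\left(\frac{1/2-\beta}{\log\coth(\lambda_s/4)}+o(1)\right)(\log L)^2.$$

*(b) If $s=1$ and Assumption 2.1 holds with $\beta>-1/2$, then $\log N^*\le L^{(1-2\beta)/4+o(1)}$.*

*(c) For every $s>0$ there is a $C$ such that $N^*(\alpha,s,C\sqrt L/\log L,\delta)=\alpha^{-o(1)}$.*

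*Proof.* In each case we use the extrapolation estimator with $N=\lceil L^2(10H)^{2K}\rceil$ and work on the event of Proposition 3.3. The second term of (9) contributes $O(\sigma/L)$, and $u\ge\min(b,H/(2\sigma))$.

(a) Fix $\eta>0$ and take
$$b=\lambda_s,\qquad K=\left\lceil\frac{(1/2-\beta+\eta)\log L}{\log\coth(\lambda_s/4)}\right\rceil.$$
The first term of (9) contributes $\sigma L^{\beta-\eta+o(1)}=o(\varepsilon\sigma)$. By Proposition 3.2(a), $u\ge\lambda^*$ and $|R_u-\mathrm{CVaR}_\alpha(X)|\le C\sigma/\sqrt L=o(\varepsilon\sigma)$. Since $\log N=(1+o(1))K\log L$ and $\eta$ is arbitrary, (a) follows.

For the other parts, fix $\nu\in(0,1)$ and take $b=\nu\log L$ and $K=\lceil L^{\nu/2}(\log L)^2\rceil$. Then $1-\rho\ge L^{-\nu/2}$, so the right side of (9) is $O(\sigma/L)$. Also $\log N=L^{\nu/2+o(1)}$. It remains to apply Proposition 3.2(b).

(b) Here $(L-\sigma^2h(b))^+/b\le L(1+b)e^{-b}/b\le2\sigma L^{1/2-\nu}$. The total error is $o(\varepsilon\sigma)$ whenever $1/2-\beta<\nu<1$. Let $\nu$ decrease to $1/2-\beta$.

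(c) Take $\nu=1/2$ and use $L/b\le2\sigma\sqrt L/(\sqrt s\log L)$. □

The usual median argument turns part (a) into an exponential deviation bound like those of [7].

**Corollary 3.1.** *Fix $s>1$ and $\varepsilon>0$, and let $\kappa_s=1/(2\log\coth(\lambda_s/4))$. For small $\alpha$ there is an integer $N_0=\exp\{(\kappa_s+o(1))(\log L)^2\}$ such that, for each $N\ge N_0$, some estimator $\tilde T$ satisfies*
$$\mathbb P\big(|\tilde T-\mathrm{CVaR}_\alpha(X)|>\varepsilon\sigma\big)\le e^{-\lfloor N/N_0\rfloor/8}\quad\text{for all }X\in\mathcal S_{s,\alpha}.$$

*Proof.* Apply Theorem 3.2(a) with $\delta=1/4$ to disjoint blocks of size $N_0$, and take the median of the estimates. Hoeffding's inequality bounds the probability that at least half of them fail. □

The simple estimator makes no such gain.

**Proposition 3.4.** *(a) If $X\in\mathcal S$ and $\sigma\ge1$, then*
$$\mathbb E|\widehat{\mathrm{CVaR}}_\alpha-\mathrm{CVaR}_\alpha(X)|\le\frac{2\sigma(L+3)}{\sqrt{\alpha N}}.$$

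*(b) Fix $s>1$ and $\gamma\in(0,1)$. If $N\le\alpha^{-\gamma}$, then $\widehat{\mathrm{CVaR}}_\alpha\le\mathrm{CVaR}_\alpha(X)-c\sigma\sqrt L$ with probability tending to one, uniformly over $X\in\mathcal S_{s,\alpha}$.*

*Proof.* (a) Let $g(p)=\min(p/\alpha,1)$, and let $p_t$ and $\hat p_t$ be the true and empirical probabilities of $\{X>t\}$. By the quantile formula for CVaR [1], the error equals $\int(g(\hat p_t)-g(p_t))\,dt$.

We have $|g(q)-g(p)|\le|q-p|/\max(p,\alpha)$, and (5) gives $p_t(1-p_t)\le e^{1-|t-\mathbb EX|/\sigma}$. The expected absolute error is therefore at most
$$\int\frac{\sqrt{p_t(1-p_t)/N}}{\max(p_t,\alpha)}\,dt\le\frac1{\sqrt{\alpha N}}\int\min\left(1,e^{(L+1-|t|/\sigma)/2}\right)dt=\frac{2\sigma(L+3)}{\sqrt{\alpha N}}.$$

(b) Fix $\gamma'\in(\gamma,1)$ and choose $\lambda_1<\lambda^*$ with $I(\lambda_1)=\gamma'L$. By Chernoff's bound and (2), with probability at least $1-\alpha^{\gamma'-\gamma}$,
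$$\widehat{\mathrm{CVaR}}_\alpha\le\max_jX_j\le m(\lambda_1).$$
Since $I'=\lambda m'$, we have $m(\lambda^*)-m(\lambda_1)\ge(\ell-\gamma'L)/\lambda^*$. Proposition 3.2(a) completes the proof. □

## 4. A lower bound below the threshold via Markov

We construct two portfolios that share a large random gain. They differ in a group of small positions, whose totals have many equal moments but different maxima. Unless the gain is unusually small, it smooths this difference away. When $s<1$, we can still make the gain vanish with probability well above $\alpha$, so that CVaR detects the different maxima.

The small positions come from the following inequality (see [6]). Write $\|f\|$ for the supremum of $|f|$ on $[0,1]$.

**Theorem 4.1** (A. A. Markov). *A polynomial $f$ of degree at most $n$ satisfies $\|f'\|\le2n^2\|f\|$.*

**Proposition 4.1.** *Let $n,k\ge1$ be integers and $\theta=1/(4n^2k)$. There are sums $A$ and $B$, of $n+k$ and $n$ independent Bernoulli variables respectively, such that $\mathbb P(A=n+k)=2\cdot4^{-n}\theta^k$ and*
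$$\mathbb Ez^A-\mathbb Ez^B=\sum_{j=n+1}^{n+k}e_j(z-1)^j,\qquad0\le e_j\le\binom{n+k}{j}.\tag{12}$$

*Proof.* Let $t(x)=2\cdot4^{-n}\cos(n\arccos(2x-1))$ be the monic Chebyshev polynomial on $[0,1]$. Its $n$ roots lie in $(0,1)$ and have product $2\cdot4^{-n}$. It takes the values $\pm\|t\|$ alternately at $n+1$ points of $[0,1]$.

Define $Df(x)=(f(x)-f(0))/x$. The mean value theorem and Theorem 4.1 give $\|Df\|\le2n^2\|f\|$ for polynomials of degree at most $n$. The polynomial $q=(\mathrm{Id}-\theta D)^kt$ is monic of degree $n$, and
$$\|q-t\|\le\big((1+2n^2\theta)^k-1\big)\|t\|\le(\sqrt e-1)\|t\|<\|t\|.$$
Thus $q$ alternates in sign at the same $n+1$ points, and it has $n$ roots in $(0,1)$.

Take the success probabilities of $A$ to be the roots of $(x-\theta)^kt(x)$, and those of $B$ to be the roots of $q$. The formula for $\mathbb P(A=n+k)$ follows.

Since $D^jt$ is the polynomial part of $x^{-j}t(x)$, the polynomial $q$ is the polynomial part of $x^{-k}(x-\theta)^kt(x)$. The two lists of roots therefore have the same elementary symmetric functions $e_0,\dots,e_n$. Now (12) follows from $\prod_i(1+p_i(z-1))=\sum_je_j(p)(z-1)^j$. □

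**Theorem 4.2.** *Fix $s,\gamma\in(0,1)$. There is a $c>0$ such that, for small $\alpha$, some $X,X'\in\mathcal S_{s,\alpha}$ with variances at most $L$ satisfy*
$$\mathrm{TV}(X,X')\le\alpha^\gamma,\qquad\mathrm{CVaR}_\alpha(X)-\mathrm{CVaR}_\alpha(X')\ge\frac{cL}{\log L}.$$

*Proof.* Choose $\eta\in(0,1/10)$ so that
$$(1-3\eta)(1-\eta)^2>s,\qquad1-6\eta-\eta\log(1/\eta)>\gamma.$$
Set
$$n=\lfloor\eta L\rfloor,\quad k=\left\lfloor\frac{\eta L}{4\log L}\right\rfloor,\quad V=(1-3\eta)L,\quad d=\lceil V^2\rceil,\quad\omega=\frac\eta2e^{-1/\eta}.$$
Let $Z$ be the sum of $d$ independent variables, each uniform on $[1-\eta,1]$ with probability $V/d$ and zero otherwise. Let $J$ count the nonzero terms. With $A,B$ from Proposition 4.1, independent of $Z$, put
$$X=\omega A-Z,\qquad X'=\omega B-Z.$$
Both belong to $\mathcal S$. For small $\alpha$, their variances are at least $V(1-\eta)^2-1\ge sL$ and at most $V+(n+k)/4\le L$.

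*Separation of the risks.* We have $\mathbb P(J=0)\ge e^{-V-1}$ and $\theta\ge L^{-3}$. Since $\log4+3/4<3$,
$$\mathbb P(X=\omega(n+k))\ge e^{-V-1}4^{-n}L^{-3k}\ge\alpha$$
for small $\alpha$. On the other hand, $X'\le\omega n$. By (2), the risks differ by at least $\omega k\ge cL/\log L$.

*Closeness of the laws.* Let $\nabla=\delta_\omega-\delta_0$ be the difference of two point masses, and let $\|\cdot\|_1$ denote the total variation norm of a signed measure. By (12),
$$\mathrm{law}(X)-\mathrm{law}(X')=\sum_{j=n+1}^{n+k}e_j\,\nabla^{*j}*\mathrm{law}(-Z).$$
If $U$ is the uniform law on an interval of length $\eta$, then $\|\nabla*U\|_1=2\omega/\eta=e^{-1/\eta}$.

Condition on $J$. When $J\ge n$, pair $n$ of the factors $\nabla$ with $n$ uniform terms of $-Z$. Bound the norm of every remaining factor $\nabla$ by 2. When $J<n$, use the bound 2 for all factors. Since $\sum_je_j\le2^{n+k}$, we obtain
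$$2\,\mathrm{TV}(X,X')\le4^{n+k}\left(e^{-n/\eta}+\mathbb P(J<n)\right).$$
For small $\alpha$ we have $4^{n+k}\le e^{2\eta L}$ and $e^{-n/\eta}\le e^{-L+1/\eta}$. Moreover,
$$\mathbb P(J<n)\le\eta^{-n}\,\mathbb E\eta^J\le\eta^{-n}e^{-(1-\eta)V}\le e^{-(1-4\eta-\eta\log(1/\eta))L}.$$
The choice of $\eta$ gives $\mathrm{TV}(X,X')\le\alpha^\gamma$. □

**Corollary 4.1.** *Let $0<s<1$.*

*(a) Under Assumption 2.1, $N^*=\alpha^{-1+o(1)}$.*

*(b) For fixed $\gamma\in(0,1)$ and small $\alpha$,*
$$\frac{c\sqrt L}{\log L}\le\inf\{\varepsilon:N^*(\alpha,s,\varepsilon,\delta)\le\alpha^{-\gamma}\}\le\frac{C\sqrt L}{\log L}.$$

*Proof.* Fix $\gamma'\in(0,1)$. By Theorem 4.2 and Proposition 2.2, there is a $c>0$ such that $N^*\ge(1-2\delta)\alpha^{-\gamma'}$ whenever $\varepsilon<c\sqrt L/\log L$ and $\alpha$ is small. Letting $\gamma'$ approach one gives the lower bound in (a). Taking $\gamma'>\gamma$ gives the lower bound in (b).

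The upper bound in (a) follows from Proposition 3.4(a) with $N=\lceil4(L+3)^2/(\alpha\varepsilon^2\delta^2)\rceil$. The upper bound in (b) is Theorem 3.2(c). □

## 5. A lower bound above the threshold via parity

We now show that the constant in Theorem 3.2(a) is optimal. The example comes from conditioning a symmetric binomial variable to be even or odd. It produces the same function $\tanh(\lambda/4)$ as the conformal map of Section 3.

**Proposition 5.1.** *For even $K\ge2$ there are sums $W_+$ and $W_-$, each of at most $K$ independent Bernoulli variables, such that*
$$\log\mathbb Ee^{\lambda W_+}-\log\mathbb Ee^{\lambda W_-}\ge4\tanh^K(\lambda/4)\quad\text{for }\lambda>0.\tag{13}$$
*If $\Pi$ is an independent Poisson variable with mean $V$, then*
$$\mathrm{Hel}(W_+-\Pi,\ W_--\Pi)\le\tfrac12(K/V)^{K/2}.\tag{14}$$

*Proof.* Define
$$F_\pm(z)=\left[\left(\frac{1+\sqrt z}{2}\right)^K\pm\left(\frac{1-\sqrt z}{2}\right)^K\right]^2.$$
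These are polynomials in $z$ of degree at most $K$, with $F_\pm(1)=1$. At a zero we have $|1+\sqrt z|=|1-\sqrt z|$, so $z$ is real and nonpositive. Each $F_\pm$ is therefore a product of factors $1-p+pz$ with $p\in(0,1]$. Let $W_\pm$ be the corresponding Bernoulli sums.

With $w=\tanh(\lambda/4)$,
$$\frac{F_+(e^\lambda)}{F_-(e^\lambda)}=\left(\frac{1+w^K}{1-w^K}\right)^2\ge e^{4w^K},$$
which proves (13).

Let $\pi_V$ be the Poisson mass function, and let $p_\pm$ be the mass functions of $\Pi+K-W_\pm$. Since $F_+-F_-=4^{1-K}(1-z)^K$, the generating function of $p_+-p_-$ is $4^{1-K}(z-1)^Ke^{V(z-1)}$. Hence
$$p_+-p_-=4^{1-K}\,\partial_V^K\pi_V.$$
Also $\mathbb P(W_+=K)=4^{1-K}$, so $p_+\ge4^{1-K}\pi_V$.

Differentiate the identity $\sum_j\pi_{V+x}(j)\pi_{V+y}(j)/\pi_V(j)=e^{xy/V}$ at the origin, $K$ times in each variable. This gives $\sum_j(\partial_V^K\pi_V(j))^2/\pi_V(j)=K!/V^K$. Therefore
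$$\mathrm{Hel}^2\le\sum_{j\ge0}\frac{(p_+(j)-p_-(j))^2}{p_+(j)}\le4^{1-K}\frac{K!}{V^K}\le\frac14\left(\frac KV\right)^K.\qquad\square$$

**Theorem 5.1.** *If $s>1$ and Assumption 2.1 holds, then*
$$\lim_{\alpha\to0}\frac{\log N^*}{(\log\log(1/\alpha))^2}=\frac{1/2-\beta}{\log\coth(\lambda_s/4)}.$$
*The same limit holds if $\mathcal S$ is restricted to sums of independent Bernoulli variables.*

*Proof.* Theorem 3.2(a) gives the upper bound. For the lower bound, fix $0<\eta<1/2-\beta$. Let $K$ be the largest even integer not exceeding
$$\frac{(1/2-\beta-\eta)\log L}{\log\coth(\lambda_s/4)},$$
and put $r=\lfloor L/(\log L)^2\rfloor$ and $V=sL+1$.

Let $Z$ be binomial with parameters $d$ and $V/d$. As $d\to\infty$, it converges in total variation to a Poisson variable. By (14), we can choose $d\ge V^2$ so that
$$\mathrm{Hel}(W_+-Z,\ W_--Z)\le(K/V)^{K/2}.$$
Using independent copies of $W_\pm$, define
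$$X_\pm=d-Z+\sum_{i=1}^rW_\pm^{(i)}.$$
Both are sums of independent Bernoulli variables. Their variances lie between $sL$ and $V+rK/4=(s+o(1))L$.

*Closeness of the laws.* Replace the $r$ copies one at a time. Convolution does not increase Hellinger distance, so
$$\mathrm{Hel}(X_+,X_-)\le r(K/V)^{K/2}.\tag{15}$$

*Separation of the risks.* Write $G_\pm$, $I_\pm$ and $\lambda_\pm^*$ for the quantities associated with $X_\pm$. Proposition 3.2(a) gives $\lambda_+^*\le\lambda_s$.

Under tilting by $\lambda\ge0$, the variance of $d-Z$ is at most $Ve^{-\lambda}/(1-V/d)$. The remaining summands contribute $O(rK)=o(L)$ to $I_+(\lambda_+^*)$, by (4). Thus
$$\ell=I_+(\lambda_+^*)\le\big(s\,h(\lambda_+^*)+o(1)\big)L,$$
which forces $\lambda_+^*\to\lambda_s$.

Since $\lambda_-^*$ minimizes $G_-$, Proposition 3.2(a) and (13) give
$$\begin{aligned}\mathrm{CVaR}_\alpha(X_+)-\mathrm{CVaR}_\alpha(X_-)&\ge G_+(\lambda_+^*)-G_-(\lambda_+^*)-O(1)\\&\ge\frac{4r}{\lambda_s}\tanh^K(\lambda_+^*/4)-O(1)\\&=L^{1/2+\beta+\eta+o(1)}.\end{aligned}$$
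For small $\alpha$ this exceeds $\varepsilon(\sigma(X_+)+\sigma(X_-))=L^{1/2+\beta+o(1)}$.

Proposition 2.2 and (15) now yield $N^*\ge(1-2\delta)^2r^{-2}(V/K)^K$. Hence $\log N^*\ge(1+o(1))K\log L$. Letting $\eta\to0$ completes the proof. □

## 6. Conclusions

For sums of independent losses of range at most one, the asymptotic scope for improving the $1/\alpha$ sample-size rule is decided by the ratio of the variance to $\log(1/\alpha)$. If the known lower bound on this ratio is below one, no estimator improves the exponent. If it is above one, $O(\log\log(1/\alpha))$ empirical moments suffice, and they achieve the optimal leading constant in $\log N^*$. We have not tuned the estimator for moderate $\alpha$. Three questions remain open.

1. *The critical case.* At $s=1$ and fixed $\varepsilon$, we have $\log N^*\le L^{1/4+o(1)}$. Theorem 5.1 and monotonicity in $s$ give $\log N^*/(\log L)^2\to\infty$. The exact order is unknown.
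2. *Equal exposures below the threshold.* The example in Theorem 4.2 uses small positions and continuously distributed gains. For sums of Bernoulli variables, the exponent of $1/\alpha$ may be smaller when $s$ is just below one.
3. *Dependence.* Both the zero-free strip and the tilting estimates use independence of the positions. It would be useful to know which forms of weak dependence preserve the threshold.
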